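\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cy}{\mathfrak c}
\newcommand{\err}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{\bf Designs for Degenerate U-Statistic Reduction: Short Cycles, Sharp Risk Control Accuracy, and a Phase Transition at Budget $n^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced U-statistic averages a kernel over $N$ tuples from $n$ observations. These tuples, called the design, are traditionally chosen to minimize variance. We ask which design gives the most accurate coverage probability. We consider a fixed bounded degenerate kernel of degree $r$, the smoothed studentization of Shao, Xia and Zhang, and balanced designs with few repeated pairs and $N\le n^{2-\eta}$. The two-sided coverage error, maximized over confidence levels, is $O(1/N+\cy_2/N+\cy_4/N^2)$, where $\cy_\ell$ counts the $\ell$-cycles of the design. If the second Hoeffding projection is nonzero, this is its exact order, up to an additive $1/N$. For such kernels and $N\asymp n^\alpha$, $1<\alpha<2$, simple random sampling and the variance-optimal design of Shao, Xia and Zhang both have error of order $n^{\alpha-2}$. Designs of girth five have minimum variance and error $O(n^{-\alpha})$. They are available for $\alpha<3/2$ when $r\le6$, and for $\alpha<10/7$ for every $r$. For $\alpha>3/2$, the best order in our class of designs is $n^{2\alpha-4}$. For $r=2,3$, the attainable error jumps from $O(n^{-3/2})$ to order $n^{-1}$ when $N/n^{3/2}$ crosses $1/\{r(r-1)\}$.
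\end{abstract}

\section{Introduction}

\subsection{Background: reduction of degenerate U-statistics}

Let $X_1,\ldots,X_n$ be i.i.d., and let $h$ be a symmetric kernel of degree $r\ge2$ with mean $\mu$ and variance $\sigma_h^2$. A \emph{design} $J$ is a list of $N$ subsets of $[1:n]$ of size $r$, which we call \emph{tuples}. Repeated entries count as different tuples. The \emph{reduced}, or \emph{incomplete}, U-statistic \cite{blom} is
\[
U_J:=N^{-1}\sum_{e\in J}h(X_e),\qquad X_e:=(X_i)_{i\in e}.
\]
Write $g_k$ for the $k$th Hoeffding projection of $h$ and $\xi_k^2$ for its variance. The kernel is \emph{degenerate} if $\xi_1=0$. Many null hypotheses lead to $\xi_1=0<\xi_2$.

\begin{example}[Maximum mean discrepancy]
Let $X_i=(Z_i,Z_i')$ pair the observations of two independent samples. For a bounded reproducing kernel $k$, put $h(x_1,x_2):=k(z_1,z_2)+k(z_1',z_2')-k(z_1,z_2')-k(z_2,z_1')$. This kernel is degenerate when the two populations agree.
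\end{example}

\begin{example}[Distance covariance]
The squared distance covariance of two bounded random vectors is the mean of a bounded kernel of degree four. It is degenerate when the vectors are independent.
\end{example}

A complete degenerate U-statistic has a non-Gaussian limit that depends on the unknown distribution. Reduction saves computation and can also restore a normal limit \cite{weber,janson,ck}. One may then treat the $N$ kernel values as an ordinary sample and use Student's statistic.

\subsection{Two aspects of choosing a design}

The first aspect is variance. For degenerate kernels it distinguishes little between designs: whenever no two tuples share two indices, $\var(U_J)$ takes its minimum value $\sigma_h^2/N$.

The second aspect is what Shao, Xia and Zhang \cite{sxz} call \emph{risk control accuracy}, the difference between actual and nominal coverage or size. They study how it depends on the budget $N\asymp n^\alpha$. When $\xi_1=0<\xi_2$, their coverage error bound for randomized designs is
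\begin{equation}\label{eq:old}
O\big(n^{-\alpha}\log^{1/2}n+n^{(\alpha-2)/2}\log n\big),
\end{equation}
which is never smaller than $n^{-1/2}$. For their variance-optimal deterministic design they prove asymptotic normality. This leaves the following question.
\begin{quote}
\emph{Among designs of the same cost, which control risk most accurately? Can $N\gg n$ dependent kernel values be as accurate as $N$ independent ones?}
\end{quote}

Other quantitative results for deterministic designs are of first order. Miglioli and Awan \cite{ma} obtain Berry--Esseen bounds for equireplicate designs and fully degenerate kernels. Their rate $(N/n)^{3/2}n^{-1/2}$ vanishes when $N=o(n^{4/3})$. Zhang, Liu and Zhang \cite{zlz} prove self-normalized moderate deviations, with relative error $O\{(1+x^3)n^{-1/2}\}$, for graph designs of bounded degree with $N\asymp n$.

Four-cycles are known to decide \emph{whether} certain quadratic statistics on a graph are asymptotically normal. This appears in the work of Bhattacharya, Diaconis and Mukherjee \cite{bdm} on monochromatic edges, and is an instance of the fourth moment phenomenon of de Jong \cite{dj}; see \cite{fang,athreya} for later developments. Those results concern standardized sums. We know of no earlier result that determines the coverage error of a studentized degenerate reduced U-statistic, or that optimizes it over designs.

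\subsection{Our contributions}

We work with bounded degenerate kernels, the balanced designs of Assumption \ref{as:design}, and the small Gaussian smoother used in \cite{sxz}.

First, we prove one-sided and two-sided Edgeworth expansions whose coefficients count short cycles of the design (Theorem \ref{th:exp}). When $\xi_2>0$, they determine the order of the two-sided error up to an additive $1/N$ (Theorem \ref{th:order}). If the design has no cycles of length at most four and $N=o(n^{3/2})$, two-sided coverage agrees to within $o(1/N)$ with that for $N$ independent kernel values (Theorem \ref{th:iid}).

Second, when $\xi_2>0$, we show that simple random sampling and the deterministic design of \cite{sxz} have error of exact order $n^{\alpha-2}$ (Corollary \ref{cor:old}). Apart from logarithms, this is the square of \eqref{eq:old}.

Third, we optimize over designs (Theorem \ref{th:trade}). The error can be made $O(n^{-\alpha})$ for $\alpha<3/2$ if $r\le6$, and for $\alpha<10/7$ in general. For $\alpha>3/2$ and $\xi_2>0$, the optimal order is $n^{2\alpha-4}$. The two exponents do not meet at $\alpha=3/2$, and for $r=2,3$ we locate the jump exactly. The designs without short cycles come from published constructions in extremal combinatorics.

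Studentization is what makes errors below $1/n$ possible for general kernels. Pairs of tuples sharing one index typically contribute order $1/n$ to the fourth cumulant of the standardized statistic, even in a design without short cycles. Dividing by the sample standard deviation cancels this contribution. A related effect for sign-symmetric observations goes back to Efron \cite{efron}; we assume no such symmetry. All proofs are in the Supplementary Material at the end of the paper.

\section{Risk control for degenerate reduced U-statistics}

\subsection{Method and theory for general designs}

For $I\subseteq[1:n]$, let $a(I)$ be the number of tuples containing $I$. An \emph{$\ell$-cycle}, in the sense of Berge, is a cycle of length $2\ell$ in the bipartite incidence graph of indices and tuples. It consists of $\ell$ distinct tuples and $\ell$ distinct indices, arranged alternately, with each index belonging to both neighboring tuples. Let $\cy_\ell$ be the number of $\ell$-cycles. In particular, $\cy_2=\sum_{|I|=2}\binom{a(I)}2$. We say that $J$ has \emph{girth five} if $\cy_2=\cy_3=\cy_4=0$.

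\begin{assumption}\label{as:kernel}
The kernel and the law of $X_1$ are fixed, $h$ is bounded, $\sigma_h>0$ and $\xi_1=0$.
\end{assumption}

\begin{assumption}\label{as:design}
The design is nonrandom. For constants $L\ge1$ and $\eta\in(0,1)$ and all large $n$,
\[
n/L\le N\le n^{2-\eta},\qquad \max_i a(\{i\})\le LN/n,\qquad \max_{|I|=2}a(I)\le L,\qquad \cy_2\le Nn^{-\eta}.
\]
\end{assumption}

We call such designs \emph{admissible}. A design drawn independently of the data is handled by conditioning on it. Implied constants may depend on the kernel, the law of $X_1$, $L$, $\eta$ and the number $\lambda$ below, but not otherwise on the design. All bounds are for large $n$.

Let $\hat\sigma^2$ and $\hat\gamma$ be the empirical variance and skewness of the $N$ kernel values, with divisor $N$. For a fixed real $\lambda$, define
\begin{equation}\label{eq:Z}
T_J:=\frac{\sqrt N(U_J-\mu)}{\hat\sigma},\qquad
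Z_\lambda:=\frac{T_J+\lambda\hat\gamma/\sqrt N+\delta}{\sqrt{1+s^2}},
\end{equation}
with $T_J=\hat\gamma=0$ if $\hat\sigma=0$. The smoother $\delta$ is an independent centered normal variable whose variance $s^2$ satisfies
\[
C_\delta N^{-1}\log N\le s^2\le N^{-1}\log^2N
\]
for a sufficiently large constant $C_\delta$. The upper endpoint requires no tuning. As in \cite{sxz}, the smoother replaces Cram\'er's condition. Inverting $|Z_\lambda|\le z$ gives the interval with endpoints
\[
U_J+\frac{\hat\sigma}{\sqrt N}\Big(\frac{\lambda\hat\gamma}{\sqrt N}+\delta\pm z\sqrt{1+s^2}\Big).
\]
For $\lambda=0$ this is the smoothed normal interval. For $\lambda=(2z^2+1)/6$ it is the Cornish--Fisher interval of \cite[Corollary 3.1]{sxz}, with an added factor $\sqrt{1+s^2}$ that compensates for the smoother. We measure accuracy by
\[
\err_\lambda(J):=\sup_{z\ge0}\big|\pr(|Z_\lambda|\le z)-\{2\Phi(z)-1\}\big|.
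\]

Let $H_k$ be the monic Hermite polynomials for the standard normal density $\phi$. Set $\gamma:=\ep(h-\mu)^3/\sigma_h^3$ and
\[
\tau_\ell:=\sigma_h^{-\ell}\,\ep\big[g_2(X_1,X_2)g_2(X_2,X_3)\cdots g_2(X_\ell,X_1)\big].
\]
Since $\tau_4$ is the sum of the fourth powers of the eigenvalues of $g_2/\sigma_h$, it is positive exactly when $\xi_2>0$. Define
\begin{gather*}
B_2:=\frac1{N\sigma_h^2}\sum_{k=2}^r\xi_k^2\sum_{|I|=k}\binom{a(I)}2,\qquad
B_3:=\frac{\tau_3\cy_3}{N^{3/2}},\qquad B_4:=\frac{\tau_4\cy_4}{N^2},\\
\rho:=\frac1N+\frac{\cy_2}N+\frac{\cy_4}{N^2}.
\end{gather*}
The Hoeffding decomposition gives $\var(U_J)=(1+2B_2)\sigma_h^2/N$.

\begin{theorem}\label{th:exp}
Under Assumptions \ref{as:kernel} and \ref{as:design}, uniformly in $z\ge0$ and $x\in\mathbb R$,
\begin{align}
\pr(|Z_\lambda|\le z)={}&2\Phi(z)-1-2\phi(z)\Big\{B_2H_1(z)+B_4H_3(z)+\tfrac12B_3^2H_5(z)\Big\}\notag\\
&+O\big(\sqrt{\rho/N}+n^{-\eta/2}\rho\big),\label{eq:two}\\
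\pr(Z_\lambda\le x)={}&\Phi(x)+\phi(x)\Big\{\frac{\gamma(2x^2+1-6\lambda)}{6\sqrt N}-B_3H_2(x)\Big\}+O\big(\rho+\sqrt N/n^2\big).\label{eq:one}
\end{align}
\end{theorem}

Triangles appear in the expansion, but not in $\rho$. The reason is that many triangles force many four-cycles, so that $B_3^2=O(\rho)$.

\begin{theorem}\label{th:order}
Under Assumptions \ref{as:kernel} and \ref{as:design}:
\begin{enumerate}
\item[(a)] $\err_\lambda(J)=O(\rho)$.
\item[(b)] If $\xi_2>0$, then $\err_\lambda(J)+1/N\asymp\rho$.
\item[(c)] If $|h-\mu|$ is almost surely constant, then $\err_0(J)\gtrsim1/N$.
\end{enumerate}
\end{theorem}

Kernels satisfying both (b) and (c) exist for every $r$. Take $X_i$ uniform on $\{-1,1\}\times(0,1)$, and let $h$ multiply the signs of the two arguments with the largest second coordinates. For this kernel, $\err_0(J)\asymp\rho$ for every admissible design.

The next result shows that, without short cycles, even the coefficient of $1/N$ is unaffected by the dependence.

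\begin{theorem}\label{th:iid}
Under Assumptions \ref{as:kernel} and \ref{as:design}, suppose that $J$ has girth five and $N=o(n^{3/2})$. Let $Z_\lambda^{\rm ind}$ be the statistic \eqref{eq:Z} computed from $N$ independent copies of $h(X_1,\ldots,X_r)$. Then
\[
\sup_{z\ge0}\big|\pr(|Z_\lambda|\le z)-\pr(|Z_\lambda^{\rm ind}|\le z)\big|=o(1/N),
\qquad\text{and}\qquad \err_0(J)\asymp1/N.
\]
\end{theorem}

\begin{remark}
The leading terms of \eqref{eq:two} do not involve $\lambda$, so a skewness correction cannot remove them. In \eqref{eq:one}, the choice $\lambda=(2x^2+1)/6$ does remove the skewness term at a given $x$. For an admissible design of girth five with $N\asymp n^\alpha$, the resulting one-sided error is $O(n^{-\alpha}+n^{\alpha/2-2})$.
\end{remark}

\subsection{Applications: existing designs and optimal designs}

\subsubsection{Analysis of two existing designs}

Fix $\alpha\in(1,2)$ and consider two designs studied in \cite{sxz}.
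\begin{enumerate}
\item[(D1)] Draw $N\asymp n^\alpha$ tuples uniformly with replacement.
\item[(D2)] Take the tuples $\{i+(2^{k-1}-1)j \bmod n:k\in[1:r]\}$, where $i\in[1:n]$ and the step $j$ ranges over the integers in $[\beta_1n^{\alpha-1},\beta_2n^{\alpha-1}]$. The positive constants satisfy $1-2^{1-r}<\beta_1/\beta_2<1$.
\end{enumerate}

\begin{corollary}\label{cor:old}
Under Assumption \ref{as:kernel} with $\xi_2>0$, design (D2) has $\err_\lambda(J)\asymp n^{\alpha-2}$. With probability tending to one, the same holds for (D1), conditionally on the design.
\end{corollary}

The causes differ. Design (D1) repeats pairs of indices. Design (D2) never does, but its steps lie in an interval, so $j_1+j_3=j_2+j_4$ has many solutions. It therefore has the largest order of $\cy_4$ that an admissible design can have.

\subsubsection{The optimal trade-off between speed and accuracy}

\begin{theorem}\label{th:trade}
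Suppose that Assumption \ref{as:kernel} holds, and let the budget $N$ be given. The designs whose existence is asserted below have $\cy_2=0$, hence minimum variance, and do not depend on the kernel.
\begin{enumerate}
\item[(a)] Let $N\asymp n^\alpha$, where either $1<\alpha<3/2$ and $r\le6$, or $1<\alpha<10/7$. Some admissible design has girth five and $\err_\lambda(J)=O(n^{-\alpha})$. No admissible design has $\err_0(J)=o(n^{-\alpha})$ for all kernels satisfying Assumption \ref{as:kernel}.
\item[(b)] Let $N\asymp n^\alpha$ with $3/2<\alpha<2$, and let $\xi_2>0$. Every admissible design has $\err_\lambda(J)\gtrsim n^{2\alpha-4}$, and some admissible design attains this order.
\item[(c)] Let $r\in\{2,3\}$, $\xi_2>0$ and $N/n^{3/2}\to\kappa\in(0,\infty)$. If $\kappa<1/\{r(r-1)\}$, some admissible design has $\err_\lambda(J)=O(n^{-3/2})$. If $\kappa>1/\{r(r-1)\}$, every admissible design has $\err_\lambda(J)\gtrsim n^{-1}$, and some admissible design attains this order.
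\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Two-sided error for bounded kernels with $\xi_1=0<\xi_2$ and $N\asymp n^\alpha$.}
\medskip
\begin{tabular}{llll}\hline
Design & Range & Guarantee in \cite{sxz} & Order of $\err_0$\\\hline
(D1) & $1<\alpha<2$ & bound \eqref{eq:old} & $n^{\alpha-2}$\\
(D2) & $1<\alpha<2$ & $o(1)$ & $n^{\alpha-2}$\\
Admissible, girth five & as in Theorem \ref{th:trade}(a) & & $n^{-\alpha}$\\
Best admissible & $3/2<\alpha<2$ & & $n^{2\alpha-4}$\\\hline
\end{tabular}
\end{table}

\begin{remark}
With (D1) or (D2), increasing $\alpha$ shortens the interval and worsens its coverage accuracy. With designs of girth five, length and accuracy improve together. This ends abruptly: for $r=2$, a budget of $0.49n^{3/2}$ permits error $O(n^{-3/2})$, whereas every admissible design that spends $0.51n^{3/2}$ has error at least of order $n^{-1}$.
\end{remark}

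\section{Discussion}

Our lower bounds concern the statistic \eqref{eq:Z} with normal critical values, over admissible designs. They do not apply to every inference procedure. For example, \eqref{eq:two} suggests correcting the critical values with estimates of $B_2$, $B_3$ and $B_4$. The lower bounds also refer to the worst confidence level, since the leading polynomial may vanish at a particular $z$.

When $\xi_2=0$, the upper bounds remain valid but need not be sharp. For $r\ge7$, the range of $\alpha$ in Theorem \ref{th:trade}(a) is limited only by the constructions that we quote; Theorems \ref{th:exp}--\ref{th:iid} hold for every $r$. Finally, our results are asymptotic statements for a fixed kernel. We have not studied numerically how large $n$ must be for the differences between designs to become visible.

\appendix
\section*{Supplementary Material}

Section \ref{sec:prelim} collects counting and moment bounds. Section \ref{sec:herm} computes the Hermite moments of the studentized statistic. Section \ref{sec:fourier} shows that finitely many of them determine its distribution to the required accuracy. Section \ref{sec:main} proves the main results.

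\section{Preliminaries}\label{sec:prelim}

Normalize $\mu=0$ and $\sigma_h=1$. Put
\[
Y_e:=h(X_e),\quad m_j:=N^{-1}\sum_eY_e^j,\quad S:=\sqrt Nm_1,\quad V:=m_2,\quad d:=N/n,\quad \eps:=\sqrt N/n.
\]
Then $d\gtrsim1$, $\eps=d/\sqrt N$ and $N^{-1/2}\lesssim n^{-1/2}\lesssim\eps\le n^{-\eta/2}$. We write $O_*(x)$ for a random variable whose $L^q$ norm is $O(x)$ for each fixed $q$. The letter $K$ denotes an arbitrarily large fixed number, and $c,C$ denote positive constants.

We repeatedly use the following \emph{enumeration rule}. A connected collection of boundedly many tuples can be listed so that each tuple after the first meets an earlier one. The list may begin with any connected subcollection. There are $N=nd$ choices for the first tuple and $O(d)$ for each later one. A tuple that contains two indices already used is called \emph{closing}, and has only $O(1)$ choices.

The \emph{shadow graph} joins two indices if some tuple contains both. Let $A$ be its adjacency matrix. Its degrees, and hence $\|A\|$, are $O(d)$.

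\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] $\cy_4\lesssim Nd^2$, $\rho\lesssim n^{-\eta}$ and $\cy_3\lesssim N^{3/2}\sqrt\rho$.
\item[(b)] For fixed $\ell\ge4$, $\cy_\ell\lesssim d^{\ell-4}(nd^2+\cy_4)$.
\item[(c)] If $N\ge\kappa n^{3/2}$ for a fixed $\kappa>1/\{r(r-1)\}$, then $\cy_4\gtrsim d^4$.
\item[(d)] $\eps^2/n\lesssim\sqrt{\rho/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from the enumeration rule, and it implies the second.

Let the shadow graph have $E$ edges and $F$ four-cycles. Then $\binom r2N-\cy_2\le E\le\binom r2N$. If $x_{ij}$ counts the common neighbors of $i$ and $j$, then $2F=\sum_{i<j}\binom{x_{ij}}2$. By Cauchy--Schwarz,
\[
\cy_3\lesssim\sum_{\text{edges }ij}x_{ij}\le E+\Big\{E\sum_{i<j}(x_{ij}-1)_+^2\Big\}^{1/2}\lesssim N+\sqrt{NF}.
\]
Given a shadow four-cycle, choose a tuple containing each side. If the four tuples are distinct, they form a $4$-cycle of $J$. Otherwise one of them contains at least three of the indices. It contains all four in $O(N)$ cases. If it contains exactly three, then together with the tuples on the two remaining sides it forms a $3$-cycle, or a $2$-cycle if those two tuples coincide. In each case the tuples determine the four indices up to $O(1)$ choices. Therefore
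\[
F\lesssim N+\cy_2+\cy_3+\cy_4\lesssim N+\sqrt{NF}+\cy_4.
\]
It follows that $F\lesssim N+\cy_4$ and $\cy_3\lesssim N+\sqrt{N\cy_4}$, which completes (a).

For (b), use $\cy_\ell\lesssim\tr A^\ell\le\|A\|^{\ell-4}\,\tr A^4$ and $\tr A^4\lesssim nd^2+F$.

Part (c) is the convexity argument of \cite{kst}. We have $P:=\sum_{i<j}x_{ij}\ge2E^2/n-E$ and $4F\ge P\{P/\binom n2-1\}$. The hypothesis gives $\liminf E/n^{3/2}>1/2$, so $\liminf P/\binom n2>1$. Thus $F\gtrsim P^2/n^2\gtrsim d^4$. Since $N=o(d^4)$ and $F\lesssim N+\cy_4$, (c) follows.

For (d), note that $\eps^2/n=N/n^3$. If $N\le n^{3/2}$, this is at most $1/N\le\sqrt{\rho/N}$. Otherwise (c) gives $\sqrt{\rho/N}\gtrsim\sqrt N/n^2\ge N/n^3$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\zeta:=\big(S,\sqrt n(m_2-1),\sqrt n(m_3-\gamma)\big)$.
\begin{enumerate}
\item[(a)] For fixed $p\ge2$, the joint cumulants of $\zeta$ of order $p$ are $O(\eps^{p-2})$. In particular, $\zeta=O_*(1)$, and the moments of $S$ converge to those of a standard normal variable.
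\item[(b)] Uniformly over sublists $J'$ of $J$, $\sum_{e\in J'}Y_e=O_*(\sqrt{|J'|})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand the cumulant over sequences of $p$ tuples. Only connected sequences contribute. Summands of $\zeta_1$ are $O(N^{-1/2})$, and those of $\zeta_2,\zeta_3$ are $O(\sqrt n/N)$, which is also $O(N^{-1/2})$. If at least two arguments are $\zeta_2$ or $\zeta_3$, the total is $O\{Nd^{p-1}(n/N^2)N^{-(p-2)/2}\}=O(\eps^{p-2})$.

Otherwise it suffices to show that $O(Nd^{p-2})$ sequences contribute. This is clear for sequences with a repeated tuple. List any other sequence starting from the argument different from $\zeta_1$, if there is one. The last tuple $e$ carries the factor $Y_e$. If it is not closing, degeneracy makes every joint moment containing $Y_e$ vanish, and the cumulant vanishes too. This proves the cumulant bound. Finally, $\ep\zeta=0$ and $\var S=1+2B_2$, where $B_2\lesssim\cy_2/N\to0$.

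(b) The sum equals $\sum_{k\ge2}\sum_{|I|=k}a'(I)g_k(X_I)$, where $a'$ counts tuples of $J'$. Since $a'(I)\le L$, we have $\sum_Ia'(I)^2\lesssim|J'|$. Martingale differences $D_i$ satisfy $\|\sum_i D_i\|_q^2\lesssim\sum_i\|D_i\|_q^2$ for $q\ge2$, by the Burkholder and Minkowski inequalities. Apply this $k$ times to the $k$th sum, each time grouping terms by their largest remaining index.
\end{proof}

Fix a smooth positive function $\psi$ on $\mathbb R$ with $\psi(x)=x^{-1/2}$ for $x\ge1/2$. With $m:=(m_1,m_2,m_3)$, set
\[
f(m):=\psi(m_2-m_1^2),\qquad f_1(m):=\lambda(m_3-3m_1m_2+2m_1^3)f(m)^3,
\]
and
\[
T:=Sf(m)+N^{-1/2}f_1(m).
\]
The vector $m$ lies in a fixed compact cube. By Lemma \ref{lem:mom}, $T=O_*(1)$, and $T=T_J+\lambda\hat\gamma/\sqrt N$ outside an event of probability $O(n^{-K})$. Define the \emph{Hermite moments}
\[
b_k:=\ep H_k(T)/k!.
\]

\section{Hermite moments and cycle counts}\label{sec:herm}

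\begin{lemma}\label{lem:herm}
Put $R:=\sqrt{\rho/N}+n^{-\eta/2}\rho$. The following hold for fixed $k$.
\begin{enumerate}
\item[(a)] Up to $O(R)$, we have $b_2=B_2$, $b_4=B_4$, $b_6=B_3^2/2$, and $b_k=0$ for even $k\ge8$.
\item[(b)] Up to $O(\rho+\eps/n)$, we have $b_1=(\lambda-\frac12)\gamma/\sqrt N$, $b_3=B_3-\gamma/(3\sqrt N)$, and $b_k=0$ for odd $k\ge5$.
\item[(c)] Suppose that $J$ has girth five and $N=o(n^{3/2})$. For even $k\ge2$, $Nb_k$ has a limit that depends only on $k$, $\lambda$ and the law of $Y_e$. For $k=2$ and $\lambda=0$, the limit is $\gamma^2+3/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the cancellation.} Put $y_e:=Y_e/\sqrt N$, $W:=S\psi(V)$ and $\Gamma:=\psi(V)^3\sum_ey_e^3$. Taylor's formula gives
\[
T=W+\lambda\Gamma+N^{-1}(W^3/2-3\lambda W)+O_*(N^{-3/2}).
\]
Also $W=S+O_*(n^{-1/2})$ and $\sqrt N\Gamma=\gamma+O_*(n^{-1/2})$. Hence
\begin{equation}\label{eq:bk}
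b_k=\frac{\ep H_k(W)}{k!}+\lambda\frac{\ep[\Gamma H_{k-1}(W)]}{(k-1)!}+\frac{\ep q_k(S)+O(n^{-1/2})}N,
\end{equation}
where $k!\,q_k(x):=(x^3/2-3\lambda x)H_k'(x)+\lambda^2\gamma^2H_k''(x)/2$. By Lemma \ref{lem:mom}, $\ep q_k(S)$ converges to the corresponding normal expectation.

Since $V=\sum_ey_e^2$, we have $\exp(wS-w^2V/2)=\prod_e\exp(wy_e-w^2y_e^2/2)$. Comparing coefficients of $w^k$ gives, on $\{V\ge1/2\}$,
\begin{equation}\label{eq:identity}
\frac{H_k(W)}{k!}=V^{-k/2}P_k,\qquad
P_k:=\sum_{\substack{u_e\ge0\\ \sum_eu_e=k}}\ \prod_e\frac{H_{u_e}(1)}{u_e!}\,y_e^{u_e}.
\end{equation}
Because $H_2(1)=0$, \emph{no tuple occurs in $P_k$ with exponent two}. The same is true of the polynomial $P_{k-1}\sum_ey_e^3$ in
\[
\Gamma H_{k-1}(W)/(k-1)!=V^{-(k+2)/2}P_{k-1}\sum_ey_e^3.
\]

Write $V-1=\sum_e\tilde y_e$, where $\tilde y_e:=(Y_e^2-1)/N$. Replace the negative powers of $V$ by their Taylor polynomials of degree ten about $1$. Since $P_k$ is a polynomial in $S$ and $V$, and $\pr(V<1/2)=O(n^{-K})$, this changes the expectations by $O(n^{-5})$. The first two terms of \eqref{eq:bk} become linear combinations of expectations of monomials
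\[
\prod_{e\in G}y_e^{u_e}\tilde y_e^{v_e},\qquad (u_e,v_e)\ne(0,0),\quad u_e\ne2.
\]
We call these monomials \emph{diagrams}. Their sizes, exponents and coefficients are bounded. A coefficient depends only on $k$, $\lambda$ and the multiset of exponent pairs. The \emph{degree} $\sum_eu_e$ is $k$ for the first term of \eqref{eq:bk} and $k+2$ for the second.

\medskip
\emph{Step 2: connected diagrams.} Give a tuple the weight $N^{-u_e/2-v_e}$. Call it \emph{thin} if $(u_e,v_e)=(1,0)$, a \emph{variance tuple} if $(u_e,v_e)=(0,1)$, and \emph{heavy} otherwise. A heavy tuple has weight at most $N^{-3/2}$, and at most $N^{-2}$ if $u_e$ is even.

A diagram has expectation zero if some thin tuple shares at most one index with the remaining tuples, or if some variance tuple shares none. Discard these diagrams. The \emph{mass} of a family of diagrams is the sum over the family of the products of the weights. Up to a constant, it bounds the contribution of the family. The mass of a family of disconnected diagrams is at most the product of the masses of the families of their components.

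An $\ell$-cycle, $\ell\ge3$, is \emph{loose} if its tuples have no overlaps other than the $\ell$ single-index overlaps of consecutive tuples. A connected diagram is \emph{principal} if all its tuples are thin and it is a pair sharing at least two indices, a loose $3$-cycle, or a loose $4$-cycle. Put
\[
\omega:=\eps\rho+\eps^2/n+\cy_3/N^2.
\]
By Lemma \ref{lem:count}, $\omega\lesssim R\lesssim\rho$. We claim the following bounds, up to constants.
\begin{center}
\begin{tabular}{ll}\hline
Connected diagrams & Mass\\\hline
degree zero & $1/n$\\
one tuple, odd degree & $N^{-1/2}$\\
one tuple, even degree & $N^{-1}$\\
principal, of degree $2$, $3$, $4$ & $\cy_2/N$,\ \ $\cy_3/N^{3/2}$,\ \ $\cy_4/N^2$\\
all others of even degree & $\omega$\\
all others of odd degree & $\omega+\eps/n$\\\hline
\end{tabular}
\end{center}
By the enumeration rule, mass is bounded by $n$ times one factor for each tuple. The factor is $d$ times the weight, so it is $\eps$ for a thin tuple, $1/n$ for a variance tuple, and at most $1/(n\sqrt N)$ for a heavy tuple. All these factors are $O(\eps)$. A closing tuple saves a further factor $d$.

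The first four rows follow from this and the definitions. For the last two, consider a non-principal diagram of positive degree with at least two tuples, of which $p$ are thin.

\emph{Case 1: there is a $2$-cycle.} Start the list with it. There are $O(\cy_2)$ choices, and its two weights have product at most $1/N$. Either one of the two tuples is not thin, or there is a further tuple. Both give an extra factor $O(\eps)$. The mass is $O(\eps\rho)$. In the remaining cases there is no $2$-cycle.

\emph{Case 2: at least two tuples are not thin.} If one is heavy, the mass is $O\{1/(n\sqrt N)\}=O(\eps/N)$. Otherwise the degree is $p\ge1$, and the mass is $O(\eps^p/n)$. This is $O(\eps/n)$ for odd $p$ and $O(\eps^2/n)$ for even $p$.

\emph{Case 3: exactly one tuple is not thin.} Start with it. The last tuple is thin and therefore closing. Since there is no $2$-cycle, $p\ge2$. If the first tuple is heavy, the mass is $O\{\eps^2/(d\sqrt N)\}=O(\eps/N)$. If it is a variance tuple, the degree is $p$ and the mass is $O(\eps^p/d)=O(\eps^{p-2}/n)$. This suffices for $p\ge3$. For $p=2$, each thin tuple meets the other two tuples in different indices. The three tuples then form a $3$-cycle, and the mass is $O(\cy_3/N^2)$.

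\emph{Case 4: all tuples are thin.} There is a cycle, because an acyclic diagram has a tuple sharing at most one index. Suppose there is a $3$-cycle. Then $p\ge4$, since the diagram is not principal. Start with that cycle. The last tuple is closing, so the mass is $O(\cy_3d^{p-4}N^{-p/2})=O(\cy_3/N^2)$. If there is no $3$-cycle, there is a cycle of length at least four. Now $p\ge5$, since four tuples forming a $4$-cycle and no shorter cycle are principal. By Lemma \ref{lem:count}(b), the mass is
\[
O\{d^{p-4}(nd^2+\cy_4)N^{-p/2}\}=O\{\eps^{p-4}(1/n+\rho)\}.
\]
This has the required size for both parities, and the table is proved.

\medskip
\emph{Step 3: even $k$.} Note that $\eps/n=\eps^2N^{-1/2}$. The total mass of connected diagrams is $O(\sqrt\rho)$ for odd degree, $O(\rho)$ for positive even degree, and $O(1/n)$ for degree zero.

A diagram of positive even degree contains a component of positive even degree or two odd components. Any further component contributes a factor $O(n^{-\eta/2})$, so diagrams having one contribute $O(R)$. A single non-principal even component contributes $O(1/N+\omega)=O(R)$. Two odd components, not both principal, contribute $O\{\sqrt\rho(N^{-1/2}+\rho)\}=O(R)$. The last term of \eqref{eq:bk} is also $O(R)$.

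There remain overlapping pairs for $k=2$, loose $4$-cycles for $k=4$, and two disjoint loose $3$-cycles for $k=6$. All their tuples are thin, so they arise only from $P_k$, with coefficient one. The pairs sum to $B_2$. Integrating out the unshared indices shows that a loose $\ell$-cycle has expectation $\tau_\ell N^{-\ell/2}$.

By the table, including the non-loose cycles changes the sum over $4$-cycles by $O(\omega)$, and the sum over $3$-cycles by $O(\omega+\eps/n)$. The square of the latter sum therefore changes by $O(R)$. Finally, there are $O(\cy_3d^2)$ pairs of intersecting $3$-cycles: after listing the first cycle, at most three tuples remain, and the last of them is closing. Including these pairs costs $O(\cy_3d^2/N^3)=O(\omega)$. This proves (a).

\medskip
\emph{Step 4: odd $k$.} There is an odd component. If there are others, the mass is $O\{\sqrt\rho(\rho+1/n)\}=O(\rho)$, because $n^{-2}\le\rho$. Up to $O(\rho+\eps/n)$, only loose $3$-cycles and single tuples of weight $N^{-3/2}$ remain. The cycles contribute $B_3$ to $b_3$. A tuple with exponents $(1,1)$ contributes to $b_1$, with total $-\gamma/(2\sqrt N)$. Tuples with exponents $(3,0)$ contribute $\lambda\gamma/\sqrt N$ to $b_1$, and $H_3(1)\gamma/(6\sqrt N)=-\gamma/(3\sqrt N)$ to $b_3$. This proves (b).

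\medskip
\emph{Step 5: girth five.} Now there are no principal diagrams, $\rho=1/N$, and $\omega=\eps/N+N/n^3=o(1/N)$. Also $\omega+\eps/n=o(N^{-1/2})$. For even $k$, up to $o(1/N)$, only single tuples and pairs of disjoint tuples of odd degree contribute. There are $N$ tuples and $N^2\{1+O(1/n)\}$ ordered disjoint pairs. Their expectations involve only moments of $Y_e$ and powers of $N$. Together with \eqref{eq:bk}, this gives the limit in (c).

For $k=2$ and $\lambda=0$, no single tuple contributes. The leading pairs come from $P_2(V-1)^2$ and give $\{\gamma^2+o(1)\}/N$. Since $q_2(x)=x^4/2$, the last term of \eqref{eq:bk} gives $\{3/2+o(1)\}/N$.
\end{proof}

\section{From Hermite moments to the distribution function}\label{sec:fourier}

Set $\nu:=\eta/10$.

\begin{lemma}\label{lem:low}
For every $K$ there is a polynomial $\Pi$, depending on $n$ and $J$ but with bounded degree and coefficients, such that
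\[
\ep e^{\ii tT}=e^{-t^2/2}\Pi(\ii t)+O(n^{-K})\qquad\text{uniformly for }|t|\le n^\nu.
\]
\end{lemma}

\begin{proof}
We use the following bound from \cite[Chapter 9]{fmn}. If $N$ variables are bounded by $b$ and have a dependency graph of maximum degree less than $D$, then the $p$th cumulant of their sum is at most $2^{p-1}p^{p-2}ND^{p-1}b^p$ in absolute value.

Apply it to $\theta\cdot\zeta$ for $\theta\in\mathbb R^3$, with $D\lesssim d$ and $b\lesssim|\theta|N^{-1/2}$. This gives
\[
|\mathrm{cum}_p(\theta\cdot\zeta)|/p!\le n(C\eps|\theta|)^p,
\]
with $C$ independent of $p$. By polarization the same holds for $\theta\in\mathbb C^3$, with a larger $C$. The cumulant series therefore converges for $|\theta|\le c/\eps$. By analytic continuation, its exponential equals $\ep e^{\theta\cdot\zeta}$ there.

Let $|\theta|\le3n^\nu$. The terms beyond a sufficiently large fixed order sum to $O(n^{-K})$. By Lemma \ref{lem:mom}(a), each remaining term of order $p\ge3$ is $O(\eps^{p-2}n^{p\nu})=O(n^{-\eta/5})$. Write the quadratic term as $Q(\theta)+B_2\theta_1^2$. Then $Q(\theta_1,0,0)=\theta_1^2/2$, the coefficients of $Q$ are bounded, and $B_2\theta_1^2=O(n^{-\eta/5})$. Expanding the exponential of the small terms gives
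\[
\ep e^{\theta\cdot\zeta}=e^{Q(\theta)}\{\Pi_0(\theta)+O(n^{-K})\},
\]
where $\Pi_0$ has bounded degree and coefficients.

On the unit polydisc about $(\ii t,0,0)$, we have $\mathrm{Re}\,Q\le-t^2/2+C(1+|t|)$, which is bounded above. By Cauchy's estimates, for each fixed monomial $P$, $\ep[P(\zeta)e^{\ii tS}]$ equals $e^{-t^2/2}$ times a polynomial in $\ii t$ with bounded degree and coefficients, up to $O(n^{-K})$.

Finally, $T-S=O_*(n^{-1/2})$. By Taylor's formula it equals a polynomial in $\zeta$ with bounded degree and coefficients, up to $O_*(n^{-K})$. Since $\nu<1/2$, we may expand $e^{\ii t(T-S)}$ to a sufficiently large fixed order. Applying the preceding paragraph with a larger $K$ proves the lemma.
\end{proof}

The next proof conditions on most of the observations, a classical device for complete U-statistics \cite{bgz}. Here there is no linear projection, so the decay must come from conditional fluctuations along the design.

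\begin{lemma}\label{lem:high}
There is $c_*>0$ such that, for every $K$, $|\ep e^{\ii tT}|=O(n^{-K})$ uniformly for $n^\nu\le|t|\le c_*\sqrt N$.
\end{lemma}

\begin{proof}
Put $\vartheta:=\min(1,t^2/n)$ and $\pi:=n^{\nu/2-1}/\vartheta$. Then
\begin{equation}\label{eq:pi}
\pi n\ge\pi n\vartheta=n^{\nu/2},\qquad |t|\pi=n^{\nu/2}\max(|t|/n,1/|t|)\lesssim n^{-\nu/2}.
\end{equation}

\emph{Step 1: selecting indices.} Since $\sum_ia(\{i\})=rnd\ge2nd$, at least $n/L$ indices satisfy $a(\{i\})\ge d$. Retain each of these independently with probability $\pi$. By the Chernoff and Markov inequalities, some outcome $M$ has the following properties:
\begin{enumerate}
\item[(i)] $|M|\asymp\pi n$;
\item[(ii)] $O(\pi^2N)$ tuples contain two or more indices of $M$;
\item[(iii)] every index has at most $D$ shadow neighbors in $M$, for an integer $D\asymp\pi d+\log n$.
\end{enumerate}
Fix this $M$. For $i\in M$, let $J_i$ list the tuples $e$ with $e\cap M=\{i\}$, and put $S_i:=\sum_{e\in J_i}Y_e$. By (ii), only $O(\pi^2n)$ indices of $M$ have $|J_i|<d/2$. The other indices form a set $M'$ with $|M'|\asymp\pi n$.

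\medskip
\emph{Step 2: conditional factorization.} Let $\mathcal F$ be generated by the $X_j$ with $j\notin M$. Write $m=m^0+\Delta$, where $m^0$ is the contribution of tuples disjoint from $M$. Then $m^0$ is $\mathcal F$-measurable and $|\Delta|\lesssim\pi$ surely. By (ii) and Lemma \ref{lem:mom}(b),
\[
S=\sqrt Nm_1^0+N^{-1/2}\sum_{i\in M}S_i+O_*(\pi).
\]
It follows that
\[
T=T^0+f(m^0)N^{-1/2}\sum_{i\in M}S_i+T^1,
\]
where $T^0:=\sqrt Nm_1^0f(m^0)+N^{-1/2}f_1(m^0)$ is $\mathcal F$-measurable and $T^1=O_*(\pi)$.

By \eqref{eq:pi}, we can expand $e^{\ii tT^1}$, and then $f$ and $f_1$ about $m^0$, to fixed orders with total error $O_*(n^{-K})$. The result is a sum of at most $n^C$ terms, where $C$ depends on $K$. Each term is an $\mathcal F$-measurable coefficient bounded by $n^C$, times a product of boundedly many $Y_e$. It thus involves only boundedly many of the $X_i$ with $i\in M$.

Given $\mathcal F$, each $S_i$ is a function of $X_i$ alone. Define
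\[
w_i(u):=1-\big|\ep[e^{\ii uS_i}\mid\mathcal F]\big|^2\in[0,1].
\]
Integrating out the $X_i$ that a term does not involve, and using $\sqrt{1-w}\le e^{-w/2}$, we obtain
\begin{equation}\label{eq:factor}
|\ep e^{\ii tT}|\lesssim n^{-K}+n^{2C}\,\ep\exp\Big\{-\frac12\inf_{u\in\mathcal U}\sum_{i\in M'}w_i(u)\Big\}.
\end{equation}
Here $\mathcal U$ is a deterministic interval containing all possible values of $|t|f(m^0)/\sqrt N$. Since $f$ is continuous and positive, we can take $u\asymp|t|/\sqrt N$ on $\mathcal U$. Thus $u^2d\asymp t^2/n$, and $u$ is as small as we wish when $c_*$ is small.

\medskip
\emph{Step 3: one index.} Fix $u\in\mathcal U$ and $i\in M'$. We claim that
\begin{equation}\label{eq:pz}
\pr\{w_i(u)\ge c\vartheta\}\ge c.
\end{equation}
Let $S_i'$ be $S_i$ with $X_i$ replaced by an independent copy $X_i'$. Then $w_i(u)=\ep[1-\cos u(S_i-S_i')\mid\mathcal F]$. Lemma \ref{lem:mom}(b) gives $\ep w_i(u)^2\lesssim\min(1,u^4d^2)\lesssim\vartheta^2$. By the Paley--Zygmund inequality, it suffices to show that $\ep w_i(u)\gtrsim\vartheta$.

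Condition on $X_i=x$ and $X_i'=x'$. Put $\chi:=h(x,\cdot)-h(x',\cdot)$, a symmetric function of $r-1$ variables, so that
\[
S_i-S_i'=\sum_{e\in J_i}\chi(X_{e\setminus\{i\}}).
\]
Each index lies in at most $L$ of the sets $e\setminus\{i\}$. For an index $j$ that occurs, let $O_j$ be the union of the sets containing it. Each $O_j$ meets only boundedly many others. Hence we can greedily choose a set $\mathcal L$ of indices, with $|\mathcal L|\gtrsim d$, whose sets $O_j$ are disjoint.

For $j\in\mathcal L$, let $G_j$ be the sum of the terms involving $X_j$, and let $V_j$ be its variance with respect to $X_j$ alone. The $G_j$ are uniformly bounded. For small $c_*$, the characteristic function of $G_j$ with respect to $X_j$ therefore has modulus at most $1-u^2V_j/4$. The $V_j$ are independent, because the $O_j$ are disjoint.

Moreover, $\ep V_j\ge\var(\chi)/(r-1)$. Indeed, $\ep V_j$ is the sum of the squared norms of the Hoeffding components of $G_j$ that involve $j$. These components are projections of $\chi$ with nonnegative integer multiplicities. Their sum of squared norms is thus at least that for a single copy of $\chi$, which by symmetry is at least $\var(\chi)/(r-1)$. Integrating first over $(X_j)_{j\in\mathcal L}$ gives
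\[
\ep[\cos u(S_i-S_i')\mid x,x']\le\prod_{j\in\mathcal L}(1-u^2\ep V_j/4)\le\exp\{-cu^2d\,\var(\chi)\}.
\]
By degeneracy, $\chi$ has mean zero for almost all $(x,x')$. The average of $\var(\chi)$ over $(x,x')$ is therefore $2\ep\var(h\mid X_2,\ldots,X_r)\ge2/r$. Since $\var(\chi)$ is bounded, it exceeds $1/r$ with probability bounded away from zero. Thus $\ep w_i(u)\gtrsim1-e^{-ct^2/n}\gtrsim\vartheta$, which proves \eqref{eq:pz}.

\medskip
\emph{Step 4: many indices.} Finner's inequality \cite{finner} states the following. If $F_i\ge0$ are functions of independent variables, and each variable enters at most $D$ of them, then $\ep\prod_iF_i\le\prod_i(\ep F_i^D)^{1/D}$. Let $I_i$ be the indicator of the event in \eqref{eq:pz}. By (iii),
\[
\ep\exp\Big(-D^{-1}\sum_{i\in M'}I_i\Big)\le\prod_{i\in M'}(\ep e^{-I_i})^{1/D}\le e^{-2c'|M'|/D}
\]
for some $c'>0$. Hence $\sum_iI_i\ge c'|M'|$ except with probability $e^{-c'|M'|/D}$. Here
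\[
|M'|/D\gtrsim\min(n/d,\ \pi n/\log n)\gtrsim n^{\nu/3}.
\]
Outside the exceptional event, $\sum_{i\in M'}w_i(u)\gtrsim\pi n\vartheta=n^{\nu/2}$.

This sum is $O(N)$-Lipschitz in $u$. A union bound over a grid of mesh $n^{-2}$ extends the estimate to all $u\in\mathcal U$ simultaneously, except with probability $O\{n^2\exp(-cn^{\nu/3})\}$. Substitution into \eqref{eq:factor} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cdf}
There is a fixed integer $k_*\ge6$ such that, uniformly in $x$,
\[
\pr(Z_\lambda\le x)=\Phi(x)-\phi(x)\sum_{k=1}^{k_*}(1+s^2)^{-k/2}\,b_kH_{k-1}(x)+O(n^{-5}).
\]
\end{lemma}

\begin{proof}
Take $K=10$ in Lemma \ref{lem:low}, and write $\Pi(w)=\sum_{k=0}^{k_*}p_kw^k$. By Lemma \ref{lem:high}, the approximation in Lemma \ref{lem:low} holds for all $|t|\le c_*\sqrt N$. If $C_\delta$ is large enough, then
\[
\int_{|t|>c_*\sqrt N}e^{-s^2t^2/2}\,dt=O(n^{-9}).
\]
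The characteristic function of $T+\delta$ is therefore within $O(n^{-9})$ of $e^{-(1+s^2)t^2/2}\Pi(\ii t)$ in $L^1(\mathbb R)$. By Fourier inversion, the density of $(T+\delta)/\sqrt{1+s^2}$ is uniformly within $O(n^{-9})$ of
\[
\phi(x)\sum_kp_k(1+s^2)^{-k/2}H_k(x).
\]
Integrate over subintervals of $[-n,n]$, and use moment bounds outside $[-n,n]$. The corresponding distribution functions differ by $O(n^{-8})$.

It remains to identify the coefficients. The function $\Psi(t):=e^{t^2/2}\ep e^{\ii tT}-\Pi(\ii t)$ is $O(n^{-10})$ on $[-1,1]$. Its derivatives of each fixed order are bounded there, because $T=O_*(1)$. The Landau--Kolmogorov inequality on this interval gives
\[
\|\Psi^{(k)}\|_\infty\lesssim\|\Psi\|_\infty^{1/2}\big(\|\Psi\|_\infty+\|\Psi^{(2k)}\|_\infty\big)^{1/2}=O(n^{-5}).
\]
Since $\Psi^{(k)}(0)=\ii^kk!(b_k-p_k)$ and $b_0=1$, the lemma follows.
\end{proof}

\section{Proofs of the main results}\label{sec:main}

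\begin{proof}[Proof of Theorem \ref{th:exp}]
As usual for symmetric intervals \cite{hall}, the terms with odd $k$ in Lemma \ref{lem:cdf} cancel:
\begin{equation}\label{eq:even}
\pr(|Z_\lambda|\le z)=2\Phi(z)-1-2\phi(z)\sum_{\substack{2\le k\le k_*\\k\text{ even}}}(1+s^2)^{-k/2}b_kH_{k-1}(z)+O(n^{-5}).
\end{equation}
Lemmas \ref{lem:count} and \ref{lem:herm} give $b_k=O(\rho)$ for even $k$ and $b_k=O(\sqrt\rho)$ for odd $k$. Since $s^2\lesssim N^{-1/2}$, removing the factors $(1+s^2)^{-k/2}$ costs $O(R)$ in \eqref{eq:even} and $O(\rho)$ in Lemma \ref{lem:cdf}. Now substitute Lemma \ref{lem:herm}(a) and (b), and recall that $\eps/n=\sqrt N/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
Part (a) follows from \eqref{eq:even}. The finitely many functions $\phi H_{k-1}$ are linearly independent on $[0,\infty)$. By equivalence of norms, \eqref{eq:even} also gives
\begin{equation}\label{eq:lower}
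\err_\lambda(J)\ge c(|b_2|+|b_4|)-Cn^{-5}.
\end{equation}
If $\xi_2>0$, then $B_2\ge\xi_2^2\cy_2/N$ and $\tau_4>0$. Hence $\err_\lambda(J)\ge c(\rho-1/N)-CR$. By the inequality of arithmetic and geometric means, $CR\le c\rho/2+C'/N$ for large $n$. This proves (b).

In (c), $V=1$. Outside an event of probability $O(n^{-K})$, we have $T^2=S^2/(1-S^2/N)\ge S^2+S^4/N$. Since $\ep S^4\ge(\ep S^2)^2\ge1$, it follows that $b_2\ge1/(2N)-O(n^{-5})$. Apply \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iid}]
Independent kernel values correspond to $N$ disjoint tuples on $rN$ indices. This design is admissible, has girth five, and satisfies $N=o\{(rN)^{3/2}\}$. By Lemma \ref{lem:herm}(c), its even Hermite moments differ from those of $J$ by $o(1/N)$. Apply \eqref{eq:even} to both designs with a common $k_*$. The last assertion follows from Theorem \ref{th:order}(a), \eqref{eq:lower} and $Nb_2\to\gamma^2+3/2$.
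\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:old}]
For (D1), $\cy_2=\sum_{e<e'}\binom{|e\cap e'|}2$ is a sum of bounded, nonnegative, pairwise independent variables. Its mean has order $N^2/n^2\to\infty$. By Chebyshev's inequality, $\cy_2\asymp N^2/n^2$ with probability tending to one. The bound on $a(\{i\})$ follows from Chernoff's inequality. The probability that some pair lies in more than $L$ tuples is at most $n^2(CN/n^2)^L$, which vanishes for a large integer $L$. Thus the design is admissible with probability tending to one, for any $\eta<2-\alpha$. Lemma \ref{lem:count}(a) then gives $\rho\asymp N/n^2$.

For (D2), \cite[Lemma 2.2]{sxz} states that $a(\{i\})\asymp d$ and that no pair lies in two tuples. Hence the design is admissible and $\cy_2=0$. There are $\gtrsim d^3$ quadruples of steps with $j_1+j_3=j_2+j_4$, $j_1\ne j_2$ and $j_2\ne j_3$. For each such quadruple and each $i$, the indices
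\[
i,\qquad i+j_1,\qquad i+j_1-j_2,\qquad i+j_4
\]
form a $4$-cycle through the first two entries of four distinct tuples. Each cycle arises $O(1)$ times. Thus $\cy_4\asymp Nd^2$, and again $\rho\asymp N/n^2$.

In both cases $1/N=o(\rho)$, so Theorem \ref{th:order}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:trade}]
\emph{Lower bounds.} The lower bound in (a) is Theorem \ref{th:order}(c). In (b), and in (c) above the threshold, Lemma \ref{lem:count}(c) gives $\rho\gtrsim N^2/n^4$. This is of larger order than $1/N$, so Theorem \ref{th:order}(b) gives $\err_\lambda(J)\gtrsim N^2/n^4$.

\medskip
\emph{Designs without four-cycles.} We quote the existence of the following designs on $n$ indices.
\begin{itemize}
\item For $r=2$: $(1/2-o(1))n^{3/2}$ tuples with $\cy_2=\cy_4=0$ \cite{brown,ers}. Incidence graphs of projective planes give $\gtrsim n^{3/2}$ tuples with girth five.
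\item For $r=3$: $(1/6-o(1))n^{3/2}$ tuples with girth five \cite{lv}.
\item For $r\in\{4,5,6\}$: $n^{3/2-o(1)}$ tuples with girth five. For every fixed $r$: $\gtrsim n^{10/7}$ tuples with girth five \cite[Theorems 1.1 and 1.2]{htt}.
\end{itemize}
In (a), and in (c) below the threshold, choose a fixed $\theta>0$ so small that the relevant construction on $\lfloor(1-\theta)n\rfloor$ indices has at least $N$ tuples. Keep $N$ of them.

To balance the design, put $D:=\lceil rN/(\theta n)\rceil$. Split each index $i$ into $\lceil a(\{i\})/D\rceil$ new indices, and assign at most $D$ of its tuples to each. At most $(1-\theta)n+rN/D\le n$ indices result.

A cycle in the new incidence graph maps to a closed trail of the same length in the old one. In a simple bipartite graph, a closed trail of length at most eight is a cycle or the union of two cycles of length four. Splitting therefore preserves girth five, and also preserves the property $\cy_2=\cy_4=0$. The new design is admissible with $\rho=1/N$, and Theorem \ref{th:order}(a) applies.

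\medskip
\emph{Designs above the threshold.} We use a Ruzsa--Szemer\'edi type construction, as in \cite[Definition 2.1]{htt}, with random steps. Take a prime $p$ with $n/(3r)\le p\le n/r$, and a uniformly random set $\mathcal D\subseteq\mathbb Z_p$ of size $D:=\lceil N/p\rceil$. On the index set $[1:r]\times\mathbb Z_p$, take the tuples
\[
\{(k,x+2^kj):k\in[1:r]\},\qquad x\in\mathbb Z_p,\quad j\in\mathcal D.
\]
Each index lies in $D$ tuples. For large $p$, two indices of a tuple determine $(x,j)$, so $\cy_2=0$.

A $4$-cycle is determined by one of its indices, the classes $k_1,\ldots,k_4$ of its indices, and the steps $j_1,\ldots,j_4$ of its tuples. Cyclically consecutive classes are distinct, as are consecutive steps, and
\[
\sum_{l=1}^4(2^{k_{l+1}}-2^{k_l})j_l\equiv0\pmod p,\qquad k_5:=k_1.
\]
If $j_1=j_3$ and $j_2=j_4$, this forces $2^{k_1}+2^{k_3}=2^{k_2}+2^{k_4}$ for large $p$. Then $\{k_1,k_3\}=\{k_2,k_4\}$, which is impossible. So the steps take $v\in\{3,4\}$ distinct values, and some step occurs only once. Its coefficient is nonzero, so there are $O(p^{v-1})$ such solutions in $\mathbb Z_p$. Each lies in $\mathcal D^4$ with probability at most $(D/p)^v$. Thus $\ep\,\cy_4\lesssim D^4$.

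Fix $\mathcal D$ with $\cy_4\lesssim D^4$, and keep $N$ tuples. The design is admissible and has $\rho\lesssim1/N+N^2/n^4$. Theorem \ref{th:order}(a) gives the remaining upper bounds in (b) and (c).
\end{proof}

\end{document}
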